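\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Two Elementary Examples of Energy Growth\\ with the Total Variation of the Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Boussa\"{i}d, Caponigro and Chambrion showed that there exist bilinear quantum systems whose energy can grow linearly (with a bounded coupling) or exponentially (with an unbounded coupling) in the total variation of the control. We give a short proof of both existence results, with larger constants. Our systems are built from $2\times2$ blocks and driven by a square wave, so that the evolution is computed exactly.
\end{abstract}

\section{INTRODUCTION}

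\subsection{Energy of controlled quantum systems}

A closed quantum system driven by one external field is modeled by the equation
\begin{equation}\label{EQ_main}
\frac{\mathrm{d}\psi}{\mathrm{d}t}=(A+u(t)B)\psi
\end{equation}
in a separable Hilbert space $H$. Here $\mathrm{i}A$ is the free Hamiltonian, $B$ describes the coupling to the field, and the real function $u$ is the control. In infinite dimension, exact controllability meets general obstructions \cite{bms}, while approximate controllability holds under non-resonance conditions \cite{BCCS}.

One would like to know how large a control must be to bring the system to high energy, measured here by the $A$-norm $\|A\psi\|$. The $L^p$ norms with $p>1$ are poorly suited to this question \cite{energy}. The total variation $TV$ does provide a priori bounds, which go back to Kato \cite{Kato} and are developed for (\ref{EQ_main}) in \cite{lowreg,regular}. They are linear in $TV(u)$ when $B$ is bounded. They are exponential in $TV(u)$, for controls of small enough amplitude, when $B$ is only bounded relatively to $A$.

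\subsection{Earlier work}

Boussa\"{i}d, Caponigro and Chambrion \cite[Propositions 2 and 3]{BCC} showed that both orders of growth occur. Their examples are a planar rotor and a perturbed harmonic oscillator, which they move from each eigenstate to the next by a small resonant sinusoid. These transfers are approximate. Their justification uses an averaging theorem \cite{periodic} and error estimates for Galerkin approximations \cite{weakly,lowreg}.

We use exact transfers instead. Climbing a ladder of states by alternating two families of two-level rotations is an idea of Law and Eberly \cite{LE}. The closest model to ours is that of Bloch, Brockett and Rangan \cite[Section II-B]{BBR}, where two bounded generators made of staggered $2\times2$ blocks are used in turn. The same pattern underlies the unitary band matrices of \cite{BHJ}. Energy growth under periodic driving is also known for repeated frequency jumps of an oscillator \cite{JA} and for adiabatic permutations of eigenstates \cite{Turaev}.

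Our addition to the model of \cite{BBR} is to shift each block by a multiple of the identity. This changes only the phases along the trajectory, and it lets us prescribe the energy gained at each switch.

\subsection{Framework and notations}

We keep the setting of \cite{BCC}.\footnote{The positivity condition is printed for $-\mathrm{i}A$ in \cite{BCC}, while the examples there have $\mathrm{i}A$ positive. Our results hold with either sign. In our examples, complex conjugation of the coordinates turns $(A,B)$ into $(-A,-B)$, fixes $\Phi$ and preserves all norms.}

\begin{assumption}\label{ASS}
The operators $A,B$ and the family $\Phi=(\phi_j)_{j\geq1}$ have the following properties:
\begin{enumerate}
\item $A$ is skew-adjoint and $\mathrm{i}A$ is positive;
\item $\Phi$ is an orthonormal basis of eigenvectors of $A$;
\item for some $a,b\geq0$ and all $\psi$ in $D(A)$,
\begin{equation}\label{EQ_relative}
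\|B\psi\|\leq a\|A\psi\|+b\|\psi\|.
\end{equation}
\end{enumerate}
\end{assumption}

The relative bound $\|B\|_A$ is the infimum of the numbers $a$ for which (\ref{EQ_relative}) holds with some $b$.

\begin{definition}
A \emph{switching control} is a function $u:[0,T]\to\{0,1\}$ that has finitely many jumps and vanishes near $0$ and $T$.
\end{definition}

In all the systems considered below, $A+B$ is skew-adjoint on $D(A)$. The propagator $\Upsilon^u_T$ of (\ref{EQ_main}) for a switching control is then a finite product of unitary operators $e^{tA}$ and $e^{t(A+B)}$, each of which preserves $D(A)$. We also always have $\|B\|_A<1$, so switching controls meet the amplitude restriction $|u|\,\|B\|_A<1$ of \cite{BCC}.

\subsection{Main result}

In both statements, $\phi_1$ is the ground state of $\mathrm{i}A$.

\subsubsection{Bounded case}
The growth can be linear, with a slope as close to $\|B\|$ as desired.

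\begin{proposition}\label{PRO_bounded}
Let $0<c<1$. Some triple $(A,B,\Phi)$ satisfying Assumption~\ref{ASS}, with $B$ skew-adjoint, bounded and nonzero, has the following property. For each $M\geq0$ there is a switching control $u$ on an interval $[0,T]$ such that
$$
\|A\Upsilon^u_T\phi_1\|\geq M\geq c\,\|B\|\,TV_{[0,T]}(u).
$$
\end{proposition}

The choice $c=1/4$ gives \cite[Proposition 2]{BCC}. The condition $M\geq0$, left implicit there, is forced by the second inequality.

\subsubsection{Unbounded case}
The growth can be exponential.

\begin{proposition}\label{PRO_unbounded}
Let $0<c<1$. Some triple $(A,B,\Phi)$ satisfying Assumption~\ref{ASS}, with $B$ skew-adjoint, unbounded and $0<\|B\|_A<1$, has the following property. For each $M\geq4$ there is a switching control $u$ on an interval $[0,T]$ such that
$$
\|A\Upsilon^u_T\phi_1\|\geq M\geq 4\exp\left(c\,\|B\|_A\,TV_{[0,T]}(u)\right).
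$$
\end{proposition}

The choice $c=\sqrt{2/3}$ implies \cite[Proposition 3]{BCC}, where $M$ is taken large and $6$ is subtracted from the right-hand side.

\subsection{Content of the paper}

Section~\ref{SEC_estimates} recalls the upper bounds, for comparison only. The proof of the main result is contained in the next two sections. Section~\ref{SEC_ladder} attaches a system to a sequence of energies and computes its response to a square wave. Section~\ref{SEC_examples} takes this sequence arithmetic for Proposition~\ref{PRO_bounded} and geometric for Proposition~\ref{PRO_unbounded}.

\section{ENERGY ESTIMATES FOR SWITCHING CONTROLS}\label{SEC_estimates}

The following argument is standard; see \cite{Kato,lowreg} and \cite[Section V-D]{open}. Let Assumption~\ref{ASS} hold with $A+B$ skew-adjoint on $D(A)$. Let $u$ be a switching control and $\psi$ a unit vector in $D(A)$.

The $A$-norm is constant while $u=0$. On each of the $TV(u)/2$ intervals where $u=1$, the $(A+B)$-norm is constant. By (\ref{EQ_relative}), the states $\psi^-$ and $\psi^+$ at the beginning and at the end of such an interval satisfy
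\begin{equation}\label{EQ_pulse}
(1-a)\|A\psi^+\|-b\leq(1+a)\|A\psi^-\|+b.
\end{equation}

If $B$ is bounded, we take $a=0$ and $b=\|B\|$ and obtain
$$
\|A\Upsilon^u_T\psi\|\leq\|A\psi\|+\|B\|\,TV(u).
$$
Hence Proposition~\ref{PRO_bounded} fails for every $c>1$.

If $0<a<1$, we add $b/a$ to both sides of (\ref{EQ_pulse}) and iterate, which gives
$$
\|A\Upsilon^u_T\psi\|\leq\left(\frac{1+a}{1-a}\right)^{TV(u)/2}\left(\|A\psi\|+\frac ba\right).
$$
The exponential rate in this bound is $a+O(a^3)$ for small $a$, and $a$ can be any number in $(\|B\|_A,1)$.

\section{SQUARE WAVES ON A LADDER OF TWO-LEVEL SYSTEMS}\label{SEC_ladder}

\subsection{Construction of the system}

Fix $\varepsilon>0$ and a sequence $(E_k)_{k\geq0}$ of positive numbers with
\begin{equation}\label{EQ_E}
E_k+\varepsilon<E_{k+1}\leq2E_k\quad\mbox{for all }k\geq0.
\end{equation}
Let $(e_k)_{k\geq0}$ be the canonical basis of $H=\ell^2$. Put $H_0=\mathbf{C}e_0$ and $H_k=\mathrm{span}(e_{k-1},e_k)$ for $k\geq1$. We have two orthogonal decompositions,
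$$
H=H_0\oplus H_2\oplus H_4\oplus\cdots=H_1\oplus H_3\oplus H_5\oplus\cdots.
$$
For $s\in\{0,1\}$, define $D_s$ and $J_s$ by their action on the spaces $H_k$ with $k\equiv s \pmod 2$: the operator $D_s$ multiplies by $E_k$, and $J_s$ exchanges $e_{k-1}$ and $e_k$ (with $J_0e_0=e_0$). Each $J_s$ is self-adjoint and $J_s^2=I$.

The operators $D_0$ and $D_1$ are diagonal. Their entries at $e_k$ are $E_k$ and $E_{k+1}$, in this order for even $k$ and in the reverse order for odd $k$. By (\ref{EQ_E}) they are self-adjoint on the same domain. On that domain, $D_1-D_0$ agrees with the self-adjoint diagonal operator $G$ given by
\begin{equation}\label{EQ_G}
Ge_k=(-1)^k(E_{k+1}-E_k)e_k.
\end{equation}
We set
\begin{equation}\label{EQ_AB}
A=-\mathrm{i}(D_0+\varepsilon J_0),\quad B=-\mathrm{i}\big(G+\varepsilon(J_1-J_0)\big),
\end{equation}
so that $A+B=-\mathrm{i}(D_1+\varepsilon J_1)$ on $D(A)$. Since the $J_s$ are bounded, $A$, $B$ and $A+B$ are skew-adjoint.

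Let $\Phi$ consist of $\phi_1=e_0$ followed by the vectors $(e_{k-1}\mp e_k)/\sqrt2$ for $k=2,4,\ldots$ This is an orthonormal basis of eigenvectors of $\mathrm{i}A$, with eigenvalues
$$
0<E_0+\varepsilon<E_2-\varepsilon<E_2+\varepsilon<E_4-\varepsilon<\cdots.
$$
By (\ref{EQ_E}) and (\ref{EQ_G}), $\|G\psi\|\leq\|D_0\psi\|\leq\|A\psi\|+\varepsilon\|\psi\|$ on $D(A)$, so $B$ is bounded relatively to $A$. Thus $(A,B,\Phi)$ satisfies Assumption~\ref{ASS}.

\subsection{Exact response to a square wave}

\begin{proposition}\label{PRO_ladder}
For the system (\ref{EQ_AB}) and each integer $m\geq0$, there is a switching control $u$ on an interval $[0,T]$ with
$$
TV_{[0,T]}(u)=2m\quad\mbox{and}\quad\|A\Upsilon^u_T\phi_1\|\geq E_{2m}.
$$
\end{proposition}

\begin{proof}
Put $\tau=\pi/(2\varepsilon)$ and $T=(2m+1)\tau$. Let $u$ take the values $0,1,0,\ldots,1,0$ on $2m+1$ consecutive intervals of length $\tau$, numbered from $0$ to $2m$. Its total variation is $2m$.

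On interval $k$, the value $s$ of the control has the parity of $k$. So $A+sB$ preserves $H_k$ and acts there as $-\mathrm{i}(E_k+\varepsilon J_s)$. Since $J_s^2=I$, we have on $H_k$
\begin{align*}
e^{\tau(A+sB)}&=e^{-\mathrm{i}\tau E_k}\big(\cos(\varepsilon\tau)I-\mathrm{i}\sin(\varepsilon\tau)J_s\big)\\
&=-\mathrm{i}e^{-\mathrm{i}\tau E_k}J_s.
\end{align*}
Up to factors of modulus one, interval $0$ therefore fixes $e_0$, and interval $k\geq1$ sends $e_{k-1}$ to $e_k$. It follows that
$$
\|A\Upsilon^u_T\phi_1\|=\|Ae_{2m}\|\geq|\langle e_{2m},Ae_{2m}\rangle|\geq E_{2m}.
$$
\end{proof}

\section{EXAMPLES}\label{SEC_examples}

Given $0<c<1$, we take $\varepsilon=(1-c)/2$ in both examples.

\subsection{The bounded case: an arithmetic ladder}

Let $E_k=k+2$, which satisfies (\ref{EQ_E}). Then $\|G\|=1$, and (\ref{EQ_AB}) gives $0<1-2\varepsilon\leq\|B\|\leq1+2\varepsilon$. In particular, $c\|B\|\leq c(2-c)\leq1$.

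For $M\geq0$, choose the integer $m\geq0$ with $2m\leq M<2m+2$. The control of Proposition~\ref{PRO_ladder} satisfies
$$
\|A\Upsilon^u_T\phi_1\|\geq 2m+2>M\geq2m\geq c\,\|B\|\,TV_{[0,T]}(u).
$$
Proposition~\ref{PRO_bounded} follows.

\subsection{The unbounded case: a geometric ladder}

Let $E_k=4(1+\varepsilon)^{k+2}$. Then $E_{k+1}-E_k=\varepsilon E_k$, so (\ref{EQ_E}) holds and $\|G\psi\|\leq\varepsilon\|D_0\psi\|$. Hence, on $D(A)$,
$$
\|B\psi\|\leq\varepsilon\|A\psi\|+(\varepsilon^2+2\varepsilon)\|\psi\|.
$$
For even $k$, we also have $\|Be_k\|\geq\varepsilon E_k-2\varepsilon$ and $\|Ae_k\|\leq E_k+\varepsilon$. Since $E_k\to\infty$, the operator $B$ is unbounded and $\|B\|_A=\varepsilon$. In particular,
$$
\log(1+\varepsilon)\geq\varepsilon(1-\varepsilon/2)\geq c\,\|B\|_A.
$$

For $M\geq4$, choose the integer $m\geq0$ with $4(1+\varepsilon)^{2m}\leq M<4(1+\varepsilon)^{2m+2}$. The control of Proposition~\ref{PRO_ladder} satisfies
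\begin{align*}
\|A\Upsilon^u_T\phi_1\|\geq E_{2m}>M&\geq4(1+\varepsilon)^{2m}\\
&\geq4\exp\left(c\,\|B\|_A\,TV_{[0,T]}(u)\right).
\end{align*}
Proposition~\ref{PRO_unbounded} follows.

\section{CONCLUSIONS}

\subsection{Contribution}

Both existence results of \cite{BCC} follow from one construction and the exponential of a $2\times2$ matrix. No averaging, Galerkin approximation or non-resonance condition is needed. The constants $1/4$ and $\sqrt{2/3}$ can be replaced by any $c<1$, with a system that depends on $c$.

\subsection{Perspectives}

Our systems are designed for the proof, and the argument gives no information on the particular rotor and oscillator used in \cite{BCC}. It would be interesting to know how close to the bounds of Section~\ref{SEC_estimates} one can come when $\mathrm{i}A$ is a prescribed Schr\"odinger operator and $\mathrm{i}B$ is a multiplication operator.

\begin{thebibliography}{99}

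\bibitem{bms}
J.~M. Ball, J.~E. Marsden, and M.~Slemrod, ``Controllability for distributed bilinear systems,'' \emph{SIAM J. Control Optim.}, vol.~20, no.~4, pp.~575--597, 1982.

\bibitem{BCCS}
U.~Boscain, M.~Caponigro, T.~Chambrion, and M.~Sigalotti, ``A weak spectral condition for the controllability of the bilinear Schr\"odinger equation with application to the control of a rotating planar molecule,'' \emph{Comm. Math. Phys.}, vol.~311, no.~2, pp.~423--455, 2012.

\bibitem{energy}
N.~Boussa\"{i}d, M.~Caponigro, and T.~Chambrion, ``Which notion of energy for bilinear quantum systems?'' arXiv:1302.0815, 2013.

\bibitem{Kato}
T.~Kato, ``Integration of the equation of evolution in a Banach space,'' \emph{J. Math. Soc. Japan}, vol.~5, pp.~208--234, 1953.

\bibitem{lowreg}
N.~Boussa\"{i}d, M.~Caponigro, and T.~Chambrion, ``Energy estimates for low regularity bilinear Schr\"odinger equations,'' arXiv:1302.0813, 2013.

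\bibitem{regular}
N.~Boussa\"{i}d, M.~Caponigro, and T.~Chambrion, ``Regular propagators of bilinear quantum systems,'' \emph{J. Funct. Anal.}, vol.~278, no.~6, 108412, 2020.

\bibitem{BCC}
N.~Boussa\"{i}d, M.~Caponigro, and T.~Chambrion, ``Total variation of the control and energy of bilinear quantum systems,'' arXiv:1303.3378, 2013.

\bibitem{periodic}
T.~Chambrion, ``Periodic excitations of bilinear quantum systems,'' \emph{Automatica}, vol.~48, no.~9, pp.~2040--2046, 2012.

\bibitem{weakly}
N.~Boussa\"{i}d, M.~Caponigro, and T.~Chambrion, ``Weakly-coupled systems in quantum control,'' \emph{IEEE Trans. Automat. Control}, vol.~58, no.~9, pp.~2205--2216, 2013.

\bibitem{LE}
C.~K. Law and J.~H. Eberly, ``Arbitrary control of a quantum electromagnetic field,'' \emph{Phys. Rev. Lett.}, vol.~76, p.~1055, 1996.

\bibitem{BBR}
A.~M. Bloch, R.~W. Brockett, and C.~Rangan, ``Finite controllability of infinite-dimensional quantum systems,'' \emph{IEEE Trans. Automat. Control}, vol.~55, no.~8, pp.~1797--1805, 2010; arXiv:quant-ph/0608075.

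\bibitem{BHJ}
O.~Bourget, J.~S. Howland, and A.~Joye, ``Spectral analysis of unitary band matrices,'' \emph{Comm. Math. Phys.}, vol.~234, pp.~191--227, 2003.

\bibitem{JA}
J.~Janszky and P.~Adam, ``Strong squeezing by repeated frequency jumps,'' \emph{Phys. Rev. A}, vol.~46, p.~6091, 1992.

\bibitem{Turaev}
D.~Turaev, ``Exponential energy growth due to slow parameter oscillations in quantum mechanical systems,'' arXiv:1601.02105, 2016.

\bibitem{open}
U.~Boscain, T.~Chambrion, and M.~Sigalotti, ``On some open questions in bilinear quantum control,'' arXiv:1304.7181, 2013.

\end{thebibliography}

\end{document}
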